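\documentclass[12pt, reqno]{amsart}
\usepackage{fullpage}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mbar}{\overline{\mathcal{M}}}
\newcommand{\Lin}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\lev}{lev}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On Trek Separation and Rank Constraints in Lyapunov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Lyapunov equation, trek separation, vanishing minor, hidden variable, matching, canonical correlation}

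\begin{document}

\begin{abstract}
In linear structural equation models, trek separation determines the generic rank of every submatrix of the covariance matrix. We solve the corresponding problem for graphical Lyapunov models, for every directed graph with all self-loops and every fixed positive definite volatility matrix. The generic rank is the size of a largest matching of rows to columns along treks, and the treks may intersect freely. More strongly, a linear combination of minors vanishes on the model only if marginal independence forces it to vanish. For diagonal volatility and variables with a common ancestor, all canonical correlations between two disjoint sets can even approach one simultaneously. When the spread of time scales is bounded, trek separation still implies geometric decay of canonical correlations.
\end{abstract}

\maketitle

\section{Introduction}

Let $\G=([p],E)$ be a directed graph on $[p]=\{1,\dots,p\}$ that contains all self-loops and may contain further cycles. Write $\R^E$ for the space of $p\times p$ matrices $M$ with $m_{vu}=0$ unless $u\to v\in E$, and fix a positive definite volatility matrix $C$. The \emph{Lyapunov model} $\M=\M_{\G,C}$ consists of the solutions $\Sigma$ of
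\begin{equation}\label{eq:lyap}
    M\Sigma+\Sigma M^T+C=0
\end{equation}
for stable $M\in\R^E$. These are the equilibrium covariance matrices of Ornstein--Uhlenbeck processes whose drift is structured by $\G$ \citep{varando2020,dettling2023}. We ask what the graph implies about the rank of a submatrix $\Sigma_{A,B}$.

For linear structural equation models, this question is answered by the trek separation theorem \citep{sullivant2010,draisma2013}. It covers conditional independence as well as the tetrad constraints that are used to discover hidden variables \citep{silva2006}. For Lyapunov models there are trek rules for single entries of $\Sigma$ \citep{varando2020,hansen2024} and results on structural identifiability \citep{amendola2025}. To our knowledge, the only larger minors whose vanishing has been characterized are those that express conditional independence. \citet{boege2024} show, for diagonal $C$, that these vanish only as a consequence of marginal independence. Their proof passes through singular limits with perfectly correlated variables. \citet{lumpp2025} give conditions under which Schur complements converge along such limits, and they use them to reprove the central case of a single trek. We take limits of a different kind, through unstable drift matrices, which allows us to treat all minors at once.

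\medskip
\textbf{Notation.}
Directed paths may have length zero, and $\An(u)$ is the set of nodes with a directed path to $u$. A \emph{trek} from $u$ to $v$ consists of a directed path from a node $k$ to $u$, its left side, and a directed path from a node $l$ to $v$, its right side, such that $c_{kl}\neq0$. For diagonal $C$ this means $k=l$. We write $u\sim v$ if there is such a trek. In particular, $u\sim v$ for all $v\in\An(u)$. The \emph{trek graph} $\hat\G$ is the undirected graph that joins distinct nodes with $u\sim v$. Since $\Sigma=\int_0^\infty e^{tM}Ce^{tM^T}dt$, the model is contained in the linear space
\[
    \Lin=\{\Sigma=\Sigma^T:\ \sigma_{uv}=0\text{ unless }u\sim v\}
\]
that is defined by its marginal independences. We write $U_P$ for the columns of a matrix $U$ indexed by $P$, and $\Sigma_{A,B\mid S}=\Sigma_{A,B}-\Sigma_{A,S}(\Sigma_{S,S})^{-1}\Sigma_{S,B}$. The \emph{generic rank} of a matrix that depends rationally on $\Sigma$ is its maximal rank on $\M$. It is attained for all stable $M$ outside a proper algebraic subset of $\R^E$.

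\begin{example}\label{ex:path}
Let $\G$ be the path $1\to2\to\dots\to2k$, let $C$ be diagonal, and let $A$ and $B$ be the first and the last $k$ nodes. Every trek from $A$ to $B$ has node $k$ on its right side, so $\Sigma_{A,B}$ has rank at most one in the structural equation model of $\G$. The trek graph is complete, however, and we will see that the generic rank in the Lyapunov model is $k$.
\end{example}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\G$ be a directed graph with all self-loops, and let $C$ be positive definite.
\begin{itemize}
    \item[(i)] A linear combination of minors of $\Sigma$ vanishes on $\M$ if and only if it vanishes on $\Lin$.
    \item[(ii)] For any fixed real matrices $U$ and $V$ with $p$ columns, the generic rank of $U\Sigma V^T$ is
    \begin{equation}\label{eq:minmax}
        \min\big\{\rank U_P+\rank V_Q:\ \text{there is no trek from $[p]\setminus P$ to $[p]\setminus Q$}\big\}.
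    \end{equation}
    \item[(iii)] For $A,B\subseteq[p]$, the generic rank of $\Sigma_{A,B}$ is the largest $k$ for which there are distinct $a_1,\dots,a_k\in A$ and distinct $b_1,\dots,b_k\in B$ with $a_i\sim b_i$ for all $i$. For pairwise disjoint $A,B,S$, the generic rank of $\Sigma_{A,B\mid S}$ is the largest number of node-disjoint paths in $\hat\G$ from $A$ to $B$ whose inner nodes lie in $S$.
\end{itemize}
\end{theorem}

The characterization of conditional independence in \citet[Theorem~4.1]{boege2024} is the case of rank zero in the last statement.

\begin{remark}
A pair of sets $(P,Q)$ \emph{trek separates} $A$ from $B$ if every trek from $A$ to $B$ has a node of $P$ on its left side or a node of $Q$ on its right side. In structural equation models, the generic rank of $\Sigma_{A,B}$ is the minimum of $|P|+|Q|$ over such pairs. By \eqref{eq:minmax}, Lyapunov models obey the same rule with one change: a trek can be blocked only at its two endpoints.
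\end{remark}

\begin{remark}
The theorem allows for hidden variables. If only the nodes in $O\subseteq[p]$ are observed, then the generic ranks of the submatrices of $\Sigma_{O,O}$ carry exactly the same information as its zero pattern. Part (i) cannot be extended to all polynomials, because $\M$ has dimension at most $|E|$, which is often far below $\dim\Lin$.
\end{remark}

\begin{remark}\label{rem:discrete}
Theorem~\ref{thm:main} also holds for the discrete Lyapunov equation $\Sigma=M\Sigma M^T+C$, with $M\in\R^E$ of spectral radius less than one and the same assumptions on $\G$ and $C$. See \citet{recke2026} for these models and Appendix~\ref{app:discrete} for the proof.
\end{remark}

Section~\ref{sec:motivation} explains the idea in a model with one hidden factor, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:applications} applies the same method to Verma constraints and then studies how large the violations of trek separation can be. The remaining proofs are in the appendix.

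\section{Motivating example}\label{sec:motivation}

Indicators of a single hidden cause satisfy the tetrad constraints of factor analysis. This is no longer so when the indicators respond to the cause at different speeds.

\begin{example}\label{ex:factor}
Let a hidden node $0$ have the children $1,2,3,4$, and take $C=2I$. Write $m_{ii}=-\lambda_i$ and $m_{i0}=w_i\neq0$. Solving \eqref{eq:lyap} gives $\sigma_{0i}=w_i/(\lambda_0(\lambda_0+\lambda_i))$ and
\[
    \sigma_{ij}=\lambda_0\,\sigma_{0i}\,\sigma_{0j}\Big(1+\frac{2\lambda_0}{\lambda_i+\lambda_j}\Big),\qquad 1\le i<j\le 4.
\]
If the four children have the same rate, then the tetrad $\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}$ is zero. Suppose that it were zero for all stable $M$. As a rational function, it would then vanish for negative rates as well. Put $\lambda_0=3$ and let $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ tend to $(1,2,-1,-2)$. Then $\sigma_{13}$ and $\sigma_{24}$ diverge while $\sigma_{14}$ and $\sigma_{23}$ stay bounded, a contradiction.
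\end{example}

We call a relation $\lambda_u+\lambda_v=0$ a \emph{resonance}. In the example, two resonances singled out two entries of $\Sigma$, although the underlying treks share their top node. In a general graph we let the edge weights tend to zero while the rates approach prescribed resonances. The contribution of the edges then disappears from all entries except the resonant ones, whose limits can be chosen freely.

\section{Proof of the theorem}\label{sec:proof}

Let $\Mbar$ be the real Zariski closure of $\M$, that is, the common zero set of all polynomials that vanish on $\M$. It is closed under limits. It is also closed under positive scaling, since replacing $M$ by $M/t$ replaces $\Sigma$ by $t\Sigma$.

We need two lemmas. The first shows that $\Mbar$ contains solutions of \eqref{eq:lyap} for certain diagonal unstable drift matrices. Its starting point is the classical solution of the Lyapunov equation in a basis of eigenvectors.

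\begin{lemma}\label{lem:resonance}
Let $\lambda\in\R^p$ and $Y\in\Lin$ satisfy $(\lambda_u+\lambda_v)y_{uv}=c_{uv}$ for all $u,v$. Suppose that
\begin{itemize}
    \item[(a)] $\lambda_w\neq\lambda_u$ for all $u$ and all $w\in\An(u)\setminus\{u\}$, and
    \item[(b)] the edges $uv$ of $\hat\G$ with $\lambda_u+\lambda_v=0$ form a forest $F$.
\end{itemize}
Then $Y\in\Mbar$.
\end{lemma}

\begin{proof}
Since $c_{uu}>0$, all $\lambda_u$ are nonzero. For $uv\in F$ we have $c_{uv}=0$, and the hypotheses leave $y_{uv}$ free. As $\Mbar$ is closed, we may assume that these entries are nonzero.

\emph{Eigenvalues as coordinates.}
Write $M=-\diag(d)+N$, where $N\in\R^E$ has zero diagonal. By (a), the number $-\lambda_u$ is a simple eigenvalue of $M_{\An(u),\An(u)}$ at $(d,N)=(\lambda,0)$. Near this point it continues to a real analytic simple eigenvalue $-\mu_u$, with a real analytic left eigenvector $\ell_u$ normalized by $\ell_{uu}=1$. The rows of $M$ indexed by $\An(u)$ vanish outside the columns $\An(u)$. Hence $\ell_u$, padded with zeros, is a left eigenvector of $M$.

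For $N=0$ we have $\mu=d$. By the inverse function theorem, we may use $(\mu,N)$ as analytic coordinates for $M$ near $(\lambda,0)$. The matrix $L=L(\mu,N)$ with rows $\ell_u$ satisfies
\[
    LM=-\diag(\mu)L,\qquad L(\mu,0)=I.
\]
We take the neighborhood so small that $L$ is invertible and that every nonzero number $\lambda_u\pm\lambda_v$ remains nonzero when $\lambda$ is replaced by $\mu$.

Let $\tilde C=LCL^T$. Since $\ell_u$ is supported on $\An(u)$, we have $\tilde c_{uv}=0$ unless $u\sim v$. At points with $\mu_u+\mu_v\neq0$ for all $uv\in F$, define
\begin{equation}\label{eq:solution}
    \Sigma(\mu,N)=L^{-1}\tilde YL^{-T},\qquad
    \tilde y_{uv}=\begin{cases}\tilde c_{uv}/(\mu_u+\mu_v),&\text{if }u\sim v;\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
This matrix solves \eqref{eq:lyap}. We claim that it lies in $\Mbar$. On the dense set where all sums $\mu_u+\mu_v$ are nonzero, it is the unique solution of \eqref{eq:lyap}, and this solution is a rational function of $M$. The stable matrices form a nonempty open subset of $\R^E$. Therefore, a polynomial that vanishes on $\M$ vanishes at every value of this rational function. The claim follows by continuity of \eqref{eq:solution}.

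\emph{Approaching the resonances.}
Consider the equations
\begin{equation}\label{eq:ift}
    y_{uv}(\mu_u+\mu_v)=\tilde c_{uv}(\mu,N),\qquad uv\in F.
\end{equation}
For $N=0$ the right-hand sides equal $c_{uv}=0$, for every $\mu$. Because $F$ is a forest, the linear map $\mu\mapsto(\mu_u+\mu_v)_{uv\in F}$ is onto. The implicit function theorem gives an analytic solution $\mu(N)$ on a ball around $N=0$, with $\mu(0)=\lambda$.

We show that for each $uv\in F$ the function $N\mapsto\tilde c_{uv}(\mu(N),N)$ is not identically zero. Take a trek from $u$ to $v$ with the fewest edges, and let its sides start at $k$ and $l$. By minimality, $(k,l)$ is the only pair $(w,w')$ with $w$ on the left side, $w'$ on the right side and $c_{ww'}\neq0$. As $C$ has a positive diagonal, the two sides are disjoint, except that $k=l$ is possible. Let $N$ have a small entry $\varepsilon\neq0$ on each edge of the trek and zeros elsewhere. Then $M$ is triangular up to a permutation, so $d=\mu$. The eigenvector equation is solved by the vector that is supported on the left side and satisfies
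\[
    \ell_{uu}=1,\qquad \ell_{uw}=\frac{\varepsilon}{\mu_w-\mu_u}\,\ell_{ux}\quad\text{for each edge $w\to x$ of the left side}.
\]
The denominators are nonzero by (a), and by simplicity of the eigenvalue this vector is $\ell_u$. The same description applies to $\ell_v$ and the right side. Thus $\tilde c_{uv}=\ell_{uk}c_{kl}\ell_{vl}\neq0$.

A finite product of nonzero analytic functions on a ball is nonzero on a dense set. So there is a sequence $N\to0$ along which all right-hand sides in \eqref{eq:ift} are nonzero. Along this sequence, $\mu_u+\mu_v\neq0$ and $\tilde y_{uv}=y_{uv}$ for $uv\in F$. For all other pairs with $u\sim v$, we have $\tilde y_{uv}\to c_{uv}/(\lambda_u+\lambda_v)=y_{uv}$. Since $L\to I$, the matrices $\Sigma(\mu(N),N)\in\Mbar$ converge to $Y$.
\end{proof}

The second lemma finds a monomial that resonances can isolate. A path in $\hat\G$ is \emph{induced} if only its consecutive nodes are adjacent in $\hat\G$.

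\begin{lemma}\label{lem:monomial}
Let $f$ be a linear combination of $k\times k$ minors of a symmetric matrix, and suppose that $f$ does not vanish on $\Lin$. Then $f$ has a nonzero coefficient at a monomial
\begin{equation}\label{eq:monomial}
    \prod_{uv\in F}\sigma_{uv}\prod_{s\in S}\sigma_{ss},
\end{equation}
where $F$ is the edge set of a family of node-disjoint paths, each of which is induced in $\hat\G$, and $S$ is a set of nodes outside these paths.
\end{lemma}

\begin{proof}
The terms of $\det\Sigma_{I,J}$ correspond to bijections $\pi\colon I\to J$. The arrows $i\to\pi(i)$ form node-disjoint directed paths and cycles, where fixed points count as loops. The monomial $\prod_{i\in I}\sigma_{i\pi(i)}$ records this graph without its orientation. Consider two operations on such a monomial.

The first replaces a cycle of length $n\geq2$ by loops at its nodes. This multiplies the sign of $\pi$ by $(-1)^{n-1}$. The resulting correspondence between the bijections for the old and the new monomial is two-to-one for $n\ge3$ and one-to-one for $n=2$.

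The second replaces a segment $u,w_1,\dots,w_n,v$ of a path, with $n\ge1$, by the edge $uv$ and loops at $w_1,\dots,w_n$. In either orientation of the path, this composes $\pi$ with a cycle of length $n+1$. The sign is multiplied by $(-1)^n$, and the correspondence is one-to-one.

In both cases, the coefficients of the old and the new monomial in $\det\Sigma_{I,J}$ differ by a nonzero factor that does not depend on $(I,J)$. The same is therefore true of their coefficients in $f$. By assumption, some monomial of $f$ involves only entries $\sigma_{uv}$ with $u\sim v$. Choose one with the fewest off-diagonal factors. By the first operation, its only cycles are loops. By the second, its paths are induced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Linear combinations of minors.}
One implication in (i) follows from $\M\subseteq\Lin$. For the other, let $f$ vanish on $\M$ but not on $\Lin$. Since $\M$ is a cone, every homogeneous component of $f$ vanishes on $\M$. We may thus assume that $f$ is a combination of $k\times k$ minors. Take $F$ and $S$ from Lemma~\ref{lem:monomial}, so that $k=|F|+|S|$, and fix nonzero numbers $z_e$, $e\in F$.

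Assign distinct positive numbers $\alpha$ to the paths of $F$ and to the individual nodes outside these paths. For $t>0$ define $\lambda\in\R^p$ as follows. On a path $v_0,\dots,v_n$ with number $\alpha$, let
\[
    \lambda_{v_0}=\alpha,\qquad \lambda_{v_j}=-\lambda_{v_{j-1}}+\frac{c_{v_{j-1}v_j}}{t\,z_{v_{j-1}v_j}}.
\]
Let $\lambda_s=\alpha_s/t$ for $s\in S$, and $\lambda_v=\alpha_v$ for all remaining nodes. For large $t$, distinct nodes that are not on a common path have $|\lambda_u|\neq|\lambda_v|$. Distinct nodes $u\sim v$ on a common path are consecutive, because the path is induced, so $\lambda_u$ and $\lambda_v$ have opposite signs. Hence condition (a) of Lemma~\ref{lem:resonance} holds. So does (b), since all resonant edges of $\hat\G$ belong to $F$.

It follows that $\Mbar$ contains the matrix $Y^{(t)}\in\Lin$ with entries $tz_{uv}$ for $uv\in F$ and $c_{uv}/(\lambda_u+\lambda_v)$ for all other pairs $u\sim v$. The latter entries stay bounded as $t\to\infty$ unless $u,v\in S$. Consequently, $\Mbar$ contains the block diagonal matrix
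\[
    \lim_{t\to\infty}\frac1t\,Y^{(t)}=Z\oplus\Gamma\oplus0,
    \qquad \Gamma=\Big(\frac{c_{ss'}}{\alpha_s+\alpha_{s'}}\Big)_{s,s'\in S}.
\]
Here $Z$ is indexed by the nodes of the paths, with entries $z_e$ on $F$ and zeros elsewhere. The matrix $\Gamma$ is positive definite, as it solves a Lyapunov equation with stable diagonal drift and volatility $C_{S,S}$. We conclude that $f(Z\oplus\Gamma\oplus0)$ is the zero polynomial in $z$.

A nonzero $k\times k$ minor of $Z\oplus\Gamma\oplus0$ is, up to sign, a minor of $Z$ times a minor of $\Gamma$. It can contain the monomial $\prod_{e\in F}z_e$ only if the first factor has size $|F|$, and then the second factor is $\det\Gamma$. The coefficient of this monomial in $f(Z\oplus\Gamma\oplus0)$ is thus $\gamma\det\Gamma$, with a constant $\gamma$ that is the same for all symmetric $\Gamma$. Taking $\Gamma$ diagonal identifies $\gamma$ as the coefficient of \eqref{eq:monomial} in $f$. So $\gamma\det\Gamma\neq0$, a contradiction. This proves (i).

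\emph{The rank formula.}
By the Cauchy--Binet formula, minors of $U\Sigma V^T$ are linear combinations of minors of $\Sigma$. By (i), it suffices to find the maximal rank on $\Lin$. Let $r$ be the minimum in \eqref{eq:minmax}, attained at $(P,Q)$. Each $\Sigma\in\Lin$ is the sum of a matrix supported on the rows $P$ and a matrix supported on the columns $Q$. Hence the rank is at most $r$.

For the converse we use the independent matching theorem \citep[Section~2.3]{murota2000}. It concerns a bipartite graph with a matroid on each side. The largest size of a matching whose endpoints are independent on both sides equals the minimum of $\rank(P)+\rank(Q)$ over all vertex covers $(P,Q)$. Apply this to the relation $\sim$ and the column matroids of $U$ and $V$. After keeping $r$ suitable rows of each of $U$ and $V$, we obtain $r$-sets $I,J$ and a bijection $\pi\colon I\to J$ such that
\[
    \det U_I\det V_J\neq0\qquad\text{and}\qquad i\sim\pi(i)\ \text{ for all }i\in I.
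\]
Such triples $(I,J,\pi)$ index the nonzero terms in the expansion of
\[
    \det(U\Sigma V^T)=\sum_{I,J}\det U_I\,\det V_J\,\det\Sigma_{I,J}
\]
on $\Lin$. Choose a triple for which $\pi$ has the most fixed points. Then $\pi$ consists of fixed points and paths. Any other triple $(I',J',\pi')$ with the same monomial arises by reversing some of the paths. On a reversed path $v_0\to\dots\to v_n$, both $I'$ and $J$ contain exactly $v_1,\dots,v_n$. Using the identity on these nodes and $\pi$ elsewhere gives a bijection $I'\to J$ with more fixed points. Since $\det U_{I'}\det V_J\neq0$, this contradicts our choice. The chosen term therefore does not cancel, which proves (ii).

\emph{Submatrices.}
Let $U$ and $V$ consist of the rows $A$ and $B$ of the identity matrix. The independent matchings are then the matchings of $A$ to $B$ under $\sim$, which gives the first claim in (iii). For the second claim, recall that $\rank\Sigma_{A,B\mid S}=\rank\Sigma_{A\cup S,B\cup S}-|S|$. A matching of $A\cup S$ to $B\cup S$ is a disjoint union of directed paths and cycles. A path from $A$ to $B$ has one more arrow than it has nodes in $S$. Every other component has at most as many arrows as nodes in $S$. So a matching of size $|S|+k$ contains at least $k$ paths from $A$ to $B$ with inner nodes in $S$. Conversely, $k$ disjoint paths of this kind and loops at the unused nodes of $S$ form a matching of size $|S|+k$.
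\end{proof}

\section{Applications involving Verma constraints and canonical correlations}\label{sec:applications}

Structural equation models can also impose constraints that are not minors, such as the Verma constraint \citep{drton2020}. Lemma~\ref{lem:resonance} can be used to exclude constraints of this type as well. Let $\mathcal H$ be an acyclic mixed graph that is \emph{bow-free}, meaning that no two nodes are joined by both a directed and a bidirected edge. Its model consists of the covariance matrices of the solutions of $X=\beta X+\epsilon$. Here $\beta_{kl}=0$ unless $l\to k$ in $\mathcal H$, and distinct errors $\epsilon_k,\epsilon_l$ are uncorrelated unless $k\leftrightarrow l$ in $\mathcal H$.

\begin{proposition}\label{prop:verma}
Let $C$ be diagonal, and let $\mathcal H$ be a bow-free acyclic mixed graph on $O\subseteq[p]$. If the model of $\mathcal H$ contains $\Sigma_{O,O}$ for all $\Sigma\in\M$, then any two distinct nodes $i\sim j$ of $O$ are adjacent in $\mathcal H$.
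\end{proposition}

\begin{proof}
Suppose that $i$ and $j$ are not adjacent in $\mathcal H$. Let $\lambda_i=1$ and $\lambda_j=-1$, and choose the other $\lambda_v>1$ distinct. Let $Y$ have diagonal entries $c_{vv}/(2\lambda_v)$, entries $y_{ij}=y_{ji}=1$, and zeros elsewhere. Then $Y\in\Mbar$ by Lemma~\ref{lem:resonance}.

In what follows, matrices are restricted to $O$ and parents are taken in $\mathcal H$. As $\mathcal H$ is bow-free, $\epsilon_k$ is uncorrelated with the errors of its parents, that is,
\[
    [(I-\beta)\Sigma]_{\pa(k),\pa(k)}\,(\beta_{k,\pa(k)})^T=[(I-\beta)\Sigma]_{\pa(k),k};
\]
compare \citet{brito2002}. Solving these systems in topological order defines a rational function $\beta(\Sigma)$ on the Zariski open set where all of them are nonsingular. On the part of $\M$ in this set, it recovers the true coefficients, so the $(i,j)$ entry of $(I-\beta(\Sigma))\Sigma(I-\beta(\Sigma))^T$ vanishes. This entry then also vanishes on the part of $\Mbar$ in the set. Now $Y_{\pa(k),\pa(k)}$ is invertible and $Y_{\pa(k),k}=0$ for every $k$. By induction, $Y$ lies in the open set and $\beta(Y)=0$. We obtain $y_{ij}=0$, a contradiction.
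\end{proof}

We turn to the size of the violations of trek separation. Let $\rho_1(A,B\mid S)\geq\rho_2(A,B\mid S)\geq\dots$ be the partial canonical correlations, that is, the singular values of
\[
    (\Sigma_{A,A\mid S})^{-1/2}\,\Sigma_{A,B\mid S}\,(\Sigma_{B,B\mid S})^{-1/2},
\]
padded with zeros. We omit $S$ when it is empty. Theorem~\ref{thm:main} says how many of them are generically nonzero. When the variables have a common ancestor, all of these can be close to one.

\begin{proposition}\label{prop:one}
Let $C$ be diagonal, let $A,B,S$ be pairwise disjoint, and let $k=\min\{|A|,|B|\}\geq1$. If some node is an ancestor of all nodes in $A\cup B$, then
\[
    \sup_{\Sigma\in\M}\rho_k(A,B\mid S)=1.
\]
\end{proposition}

The proof, in Appendix~\ref{app:canonical}, builds on the device of \citet{boege2024} and \citet{lumpp2025} in which a fast node copies its parent. We give each of $k$ pairs of nodes its own time scale, so that one node can relay many signals. In particular, the partial correlation of the endpoints of a trek given its inner nodes, which those papers show to be nonzero, can be arbitrarily close to one. We do not know whether, without a common ancestor, all generically nonzero canonical correlations can approach one.

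Widely separated time scales are necessary for this effect. To quantify them, let $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}$ and define, with the spectral norm,
\[
    \kappa=\frac{\|\tilde M\|}{\lambda_{\min}\big(-\tfrac12(\tilde M+\tilde M^T)\big)}\ \geq 1.
\]
The denominator is positive by \eqref{eq:lyap}. For symmetric $M$ and $C=2I$, the number $\kappa$ is the ratio of the fastest to the slowest relaxation rate.

\begin{proposition}\label{prop:decay}
Let $C$ be positive definite, let $(P,Q)$ trek separate $A$ from $B$, and put $r=|P|+|Q|$. For every stable $M\in\R^E$ and every integer $k\geq1$,
\[
    \rho_{kr+1}(A,B)\leq\Big(\frac{\kappa-1}{\kappa+1}\Big)^k.
\]
\end{proposition}

The proof, also in Appendix~\ref{app:canonical}, combines trek separation with the standard rational approximation of solutions of Lyapunov equations. See \citet{penzl2000} and \citet{beckermann2017} for that technique, and \citet{massei2018} for its use on off-diagonal blocks.

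\appendix
\section{Remaining proofs}

\subsection{Proof for Section 1}\label{app:discrete}

\begin{proof}[Proof of Remark~\ref{rem:discrete}]
The discrete model lies in $\Lin$ because $\Sigma=\sum_{n\ge0}M^nC(M^n)^T$. Parts (ii) and (iii) of Theorem~\ref{thm:main} were derived from part (i) by computing on $\Lin$, so it suffices to prove (i).

Let $M\in\R^E$ be stable, with solution $\Sigma$ of \eqref{eq:lyap}. For small $\varepsilon>0$, the matrix $I+\varepsilon M\in\R^E$ has spectral radius less than one. Let $\Sigma_\varepsilon$ be its covariance matrix in the discrete model. Then $\Sigma'=\varepsilon\Sigma_\varepsilon$ solves $M\Sigma'+\Sigma'M^T+\varepsilon M\Sigma'M^T+C=0$, so $\varepsilon\Sigma_\varepsilon\to\Sigma$ as $\varepsilon\to0$. If a linear combination of minors vanishes on the discrete model, its homogeneous component of highest degree therefore vanishes on $\M$. By Theorem~\ref{thm:main}, this component vanishes on $\Lin$, and hence on the discrete model. Subtract it and repeat.
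\end{proof}

\subsection{Proofs for Section 4}\label{app:canonical}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Rescaling by a positive diagonal matrix $D$ maps $(M,C,\Sigma)$ to $(DMD^{-1},DCD,D\Sigma D)$ and preserves correlations. We may therefore vary the diagonal matrix $C$ along with $M$. Choose a tree in $\G$ that contains $A\cup B$ and is directed away from its root. We give weight zero to all other edges between distinct nodes. Nodes outside the tree are then independent of everything else and can be ignored.

\emph{Construction.}
For $i=k,k-1,\dots,1$ in turn, choose $a_i\in A$ and $b_i\in B$ at minimal distance in the undirected tree among the nodes not yet chosen. Call them \emph{partners}, and give both the level $i$. Give the remaining nodes distinct levels $k+1,k+2,\dots$, so that all levels are at most $p$. By minimality, every inner node of the path between $a_i$ and $b_i$ has level greater than $i$.

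Let $\tau_i=m^{pi}$, where $m\to\infty$. A node $v$ of level $i$ gets the rate $\lambda_v=\tau_i\sqrt m$ if it is a descendant of its partner, and $\lambda_v=\tau_i$ otherwise. Let $\pa(v)$ be its parent in the tree, and put $\eta_v=m^{-\lev(\pa(v))}$. At the root, put $\eta_v=1$ and $X_{\pa(v)}=0$. With independent two-sided Brownian motions $W_v$, consider
\[
    dX_v=\lambda_v(X_{\pa(v)}-X_v)\,dt+\lambda_v\sqrt{\eta_v}\,dW_v .
\]
This system has a stable drift in $\R^E$ and diagonal volatility. Its stationary solution at time zero is
\begin{equation}\label{eq:moving}
    X_v=\sum_{u}\sqrt{\eta_u}\int_{-\infty}^0 g_{uv}(-t)\,dW_u(t).
\end{equation}
The sum runs over the ancestors $u$ of $v$ in the tree. The function $g_{uv}$ is the convolution of the exponential densities with rates $\lambda_w$, for $w$ on the path from $u$ to $v$, endpoints included. By Young's inequality, $\|g_{uv}\|_2^2\leq\lambda_w/2$ for each such $w$.

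\emph{The dominant term.}
Let $v$ have level $i$. Let $q$ be its ancestor closest to the root such that all nodes on the path from $q$ to $v$ have level at least $i$. Then $\eta_q\geq m^{1-i}$. Exactly one node on this path has rate $\tau_i$, namely the partner of $v$ if it is an ancestor of $v$, and $v$ otherwise. All other rates on the path are at least $\tau_i\sqrt m$. After rescaling time by $\tau_i$, their densities form an approximate identity, so
\[
    \tau_i^{-1/2}\,\big\|g_{qv}(t)-\tau_ie^{-\tau_it}\big\|_2\to0 .
\]
The term $u=q$ in \eqref{eq:moving} thus has variance $(1+o(1))\eta_q\tau_i/2$, where $\eta_q\tau_i\geq m^{1-i}\tau_i$.

Every other term has variance at most $m^{1/2-i}\tau_i$. If $u$ lies below $q$, this follows from $\eta_u\leq m^{-i}$ and $\lambda_v\le\tau_i\sqrt m$. If $u$ lies above $q$, it follows from $\eta_u\leq1$ and $\lambda_{\pa(q)}\leq m^{1/2-p}\tau_i$. Hence the standardized variable $X_v$ differs by $o(1)$ in mean square from
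\[
    \sqrt{2\tau_i}\int_{-\infty}^0e^{\tau_it}\,dW_q(t).
\]

\emph{The limit.}
Partners have the same $i$ and the same $q$, because the path between them contains no node of level less than $i$. Their correlation therefore tends to one. For different levels $i\neq j$, the displayed variables have correlation between $0$ and $2\sqrt{\tau_i\tau_j}/(\tau_i+\tau_j)$, which tends to zero. So the correlation matrices converge to the matrix with ones on the diagonal and at the pairs of partners, and zeros elsewhere. Its block on $S$ is the identity, so the Schur complements converge as well. In the limit, $\Sigma_{A,A\mid S}$ and $\Sigma_{B,B\mid S}$ are identity matrices, and $\Sigma_{A,B\mid S}$ has $k$ singular values equal to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $A'$ be the set of nodes that have a directed path to $A$ containing no node of $P$. Define $B'$ in the same way from $B$ and $Q$. Trek separation means that $C_{A',B'}=0$. Choose distinct $s_1,\dots,s_k>0$ that are not eigenvalues of $M_{A',A'}$ or $M_{B',B'}$, and put
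\[
    R_j=(s_jI-M)^{-1},\qquad T_j=(s_jI+M)R_j,\qquad T=T_1\cdots T_k .
\]
By \eqref{eq:lyap}, $\Sigma-T_j\Sigma T_j^T=2s_jR_jCR_j^T$. By partial fractions, $T_1\cdots T_{j-1}R_j$ is a linear combination of $R_1,\dots,R_j$. Telescoping gives real numbers $\gamma_{ij}$ with
\begin{equation}\label{eq:adi}
    \Sigma-T\Sigma T^T=\sum_{i,j=1}^k\gamma_{ij}R_iCR_j^T .
\end{equation}

All parents of nodes in $A'$ lie in $A'\cup P$. The rows $A'$ of the identity $(s_iI-M)R_i=I$ therefore read
\[
    (s_iI-M_{A',A'})(R_i)_{A',[p]}=M_{A',P}(R_i)_{P,[p]}+I_{A',[p]}.
\]
Since $A\subseteq A'\cup P$, we obtain $(R_i)_{A,[p]}=\Phi_i(R_i)_{P,[p]}+\Psi_i$, where $\Phi_i$ has $|P|$ columns and $\Psi_i$ is supported on the columns $A'$. Likewise, $(R_j)_{B,[p]}=\Phi'_j(R_j)_{Q,[p]}+\Psi'_j$ with $\Psi'_j$ supported on the columns $B'$. As $\Psi_iC(\Psi'_j)^T=0$, the $(A,B)$ block of \eqref{eq:adi} has the form $\sum_i\Phi_iH_i+\sum_jH'_j(\Phi'_j)^T$ for suitable matrices $H_i,H'_j$. Its rank is at most $kr$.

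The matrix $(\Sigma_{A,A})^{-1/2}(\Sigma^{1/2})_{A,[p]}$ has orthonormal rows, and the same holds for $B$. Hence
\[
    \rho_{kr+1}(A,B)\leq\big\|(\Sigma_{A,A})^{-1/2}(T\Sigma T^T)_{A,B}(\Sigma_{B,B})^{-1/2}\big\|\leq\big\|\Sigma^{-1/2}T\Sigma^{1/2}\big\|^2 .
\]
Letting all $s_j$ tend to $s=\|\tilde M\|$ yields $\rho_{kr+1}(A,B)\leq\|(sI+\tilde M)(sI-\tilde M)^{-1}\|^{2k}$. Finally, a unit vector $x$ satisfies $\|\tilde Mx\|\leq s$ and $h:=-x^T\tilde Mx\geq s/\kappa$, so that
\[
    \frac{\|(sI+\tilde M)x\|^2}{\|(sI-\tilde M)x\|^2}
    =\frac{s^2+\|\tilde Mx\|^2-2sh}{s^2+\|\tilde Mx\|^2+2sh}
    \leq\frac{\kappa-1}{\kappa+1}.\qedhere
\]
\end{proof}

\end{document}
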